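# Generalized Bundle Methods with Bounded Memory and a Stabilizing Term that Never Settles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized Bundle methods for a closed convex function on ℝⁿ whose domain has nonempty interior. Frangioni's convergence theorem for Null Steps asks for a function that is finite everywhere, a parameter t that settles down and, in general, a Bundle of unbounded size. We remove the three requirements together by changing only the management of the Bundle. Suppose that the stabilizing terms D_t are strongly coercive and finite near 0, with D_t\* nondecreasing and D_t\*/t nonincreasing in t. Then t may move arbitrarily in an interval [t₋, t₊] with t₋ > 0, and a number of cuts polynomial in n and t₊/t₋ suffices, whatever the function and the accuracy. If the shape of the term also changes, its conjugate staying within a fixed factor ρ of a given one, then 2^{O(n)} cuts suffice. For every ρ > 1 exponentially many are necessary, already for quadratic terms. Convergence to the infimum follows under the original assumptions of smoothness at 0 and f-regularity.

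**Keywords:** NonDifferentiable Optimization, Bundle methods, aggregation, limited memory

## 0. Introduction

A Bundle method minimizes a polyhedral model of the objective plus a stabilizing term. It then either moves the current point (a Serious Step, SS) or improves the model (a Null Step, NS). Frangioni [Fr98] analysed this scheme for a general convex term D_t. His main result, Theorem 3.11, concerns infinite sequences of NS, and his Theorems 3.17 and 3.20 on termination and convergence are built on it. It has three restrictions.

- The function is finite everywhere. Constraints must be polyhedral or known in advance, and they cannot be aggregated.
- The parameter t is eventually constant in each sequence of NS.
- No bound on the size of the Bundle is given, except for the quadratic term.

The bounded-memory results that we know restrict the changes of the stabilizing term. For the quadratic term, aggregation [Ki83] works when t does not increase during NS [CL93] [HL93 - Chap. XV]; recent work concerns the rates of that method [DG23] [LZ26]. The journal version [Fr02] of [Fr98] allows finitely many increases of t, and a Bundle of fixed size when D_t\* is differentiable. The variable metric method of [LV99] needs three subgradients, but controls the updates of the metric at NS. For trust regions, selection by Carathéodory's theorem is proposed in [ANR15 - Remark 10], and three planes suffice when a positive definite quadratic term is present and the radius freezes [ANR18] [No19].

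We lift the three restrictions at once, for strongly coercive terms whose conjugates stay within a factor ρ of a fixed one. No differentiability of the conjugates is needed, and the term may be chosen by an adversary who has seen the model. The number of cuts depends only on n, ρ and the descent parameter. It is exponential in n for arbitrary changes (Theorem 3.1), and this cannot be avoided (Theorem 4.1). It is polynomial when only t changes, under a growth condition in t (Theorem 3.4 and Corollary 3.5).

The master problem and the descent test keep their usual form. What changes is that the master problem receives *lowered* combinations of the stored cuts, rather than the cuts themselves. Our strategies use exact centroids and have large constants, so we make no claim about practical efficiency.

Several tools are borrowed. Shifting cuts down is customary for nonconvex functions [SZ92]. Pulling trial points towards an interior point goes back to [Ve67]; see also [BN07]. The volume arguments come from the centre of gravity method [Le65], shallow cuts [GLS88] and quantitative Helly theorems [BKP82]. The exchange rule in Figure 3 is that of barycentric spanners [AK08].

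In §1 we describe the method and its assumptions. Lowered cuts are studied in §2, and convergence is proved in §3. Lower bounds are given in §4, special cases in §5 and conclusions in §6.

The scalar product of z and d is written zd, the Euclidean norm is ‖·‖, and a star denotes the conjugate. We put N = n + 1, and vol is the volume in ℝᴺ.

## 1. Overview of the method

We want to minimize a closed convex φ : ℝⁿ → ℝ ∪ {+∞} with int Dom φ ≠ ∅. Called at y, the black box returns φ(y) and a vector g of one of two kinds:

- a subgradient g ∈ ∂φ(y);
- a g ≠ 0 such that g(y′ − y) ≤ 0 for all y′ ∈ Dom φ.

The first kind exists in int Dom φ, and the second everywhere else. We are given a starting point in Dom φ and one affine minorant of φ. For the current point ȳ we write

f(d) = φ(ȳ + d) − φ(ȳ).

A *model* is a maximum of finitely many affine minorants of f.

```
⟨ fix m ∈ (0,1) and tol ≥ 0 ⟩;
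repeat
   ⟨ build a model ψ ⟩;                        /* β-strategy */
   ⟨ receive any stabilizing term E ∈ 𝒟 ⟩;     /* t-strategy */
   ⟨ find any minimizer d of ψ + E ⟩;
   v = −ψ(d);  η = v − E(d);
   if( η ≤ tol ) then stop;
   ⟨ call the black box at ȳ + d ⟩;
   if( f(d) ≤ −mv ) then ȳ = ȳ + d;            /* SS, otherwise NS */
```
*Figure 1: the Bundle algorithm*

The members of 𝒟 are closed convex functions. They are compared with a closed convex *reference term* D having the following properties, numbered as in [Fr98].

**P1)** D ≥ 0 and D(0) = 0; equivalently, the same holds for D\*.

**P2)** 0 ∈ int Dom D.

**P3)** D(d)/‖d‖ → +∞ as ‖d‖ → ∞; equivalently, D\* is finite everywhere.

**Assumption 1.1:** *there is ρ ≥ 1 such that D\* ≤ E\* ≤ ρD\* for all E ∈ 𝒟. Equivalently, D̄ ≤ E ≤ D, where D̄ = ρD(·/ρ).*

P1–P3 and Assumption 1.1 are in force throughout §2 and §3.

**Definition 1.2:** *E₁, …, E_J ∈ 𝒟 form an ω-net if for each E ∈ 𝒟 there is j with E_j\* ≤ E\* ≤ (1 + ω)E_j\*.*

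The main example is 𝒟 = { D_t : t₋ ≤ t ≤ t₊ } with t₋ > 0, where each D_t satisfies P1–P3 and, for s ≥ 1,

**P4)** D_{st} ≤ D_t; equivalently, D_t\* ≤ D_{st}\*.

**P8)** D_{st} ≥ sD_t(·/s); equivalently, D_{st}\* ≤ sD_t\*.

P8 is not assumed in [Fr98]. It holds whenever D_t\* = tD₁\*, as for the quadratic term and for trust regions in any norm. Under P4 and P8, Assumption 1.1 holds with D = D_{t₋} and ρ = t₊/t₋. Moreover, the values t₋(1 + ω)ⁱ ≤ t₊ give an ω-net with

(1) J ≤ 1 + ln ρ / ln(1 + ω).

## 2. Primal-dual relationships and lowered cuts

For a function h ≤ f, let η_E(h) = −inf(h + E) ≥ 0. In Figure 1, η = η_E(ψ) ≤ v. An affine minorant ℓ(x) = zx − σ has σ ≥ 0 and η_E(ℓ) = σ + E\*(−z), which is the objective of the dual master problem. Hence

(2) η_D(ℓ) ≤ η_E(ℓ) ≤ η_D̄(ℓ) ≤ ρη_D(ℓ) for all E ∈ 𝒟.

**Lemma 2.1:** *let ℓ_ζ be affine minorants of f, indexed by a compact convex set, with ℓ_ζ(x) continuous and concave in ζ. Let h = max_ζ ℓ_ζ and E ∈ 𝒟. Then h + E has a minimizer. Furthermore, there is ζ such that η_E(ℓ_ζ) = η_E(h), and ℓ_ζ = h at every minimizer.*

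**Proof:** a minimizer d exists by P3. The minimax theorem [Si58] gives ζ with η_E(ℓ_ζ) = η_E(h). Then h(d) + E(d) = −η_E(ℓ_ζ) ≤ ℓ_ζ(d) + E(d), so ℓ_ζ(d) = h(d). ♦

Applied to the convex combinations of the pieces of ψ, the Lemma yields the usual *aggregate*.

A *cut* is a nonconstant affine function c(x, r) = αr − zx + σ on ℝᴺ, with α ∈ {0, 1}, that is nonnegative on Epi f. It is *vertical* if α = 0. It is *proper* if α = 1, and then c = r − ℓ_c(x) for a minorant ℓ_c of f. For a finite set β of cuts, [β] is the set of their nonnegative combinations having α = 1.

The answer of the black box at ȳ + d gives the *new cut* b. According to the kind of g, it is r − f(d) − g(x − d) or −g(x − d).

Our strategies work in *phases*. A phase starts from one proper cut a and has the *scale* ε = η_D(ℓ_a)/2. If ε = 0 we take ψ = ℓ_a, and the algorithm stops by (2). So assume ε > 0.

An NS is called *open* if η > ε. The phase ends at the first iteration that is not an open NS, and the aggregate of that iteration (translated, after an SS) starts the next phase. By (2), **a phase that ends with an NS is followed by one of scale at most ε/2.**

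Within a phase we use the constants

λ = (1 − m)ε/4, S = 10ρ²ε, δ = λ/S.

At an open NS, f(d) > −mv ≥ ψ(d) + 4λ. Hence the new cut, of either kind, satisfies

(3) b(d, r) ≤ 0 for all r ≤ ψ(d) + 4λ.

For a finite set R of cuts containing a, define

U = { (x, r) : r + D̄(x) ≤ ε }, Q(R) = { π ∈ U : c(π) ≥ 0 for all c ∈ R }.

Q(R) is convex, and it is compact by P3. It contains U ∩ Epi f, which has positive volume. Indeed, if x ∈ int Dom f and s > 0 is small, then f and D̄ are continuous at sx and f(sx) + D̄(sx) < ε. Thus **vol Q(R) is bounded away from 0 during a phase.** Also, by (2), each proper cut satisfies

(4) c ≤ ε + ρη_D(ℓ_c) on U.

We need three classical facts. Let Q ⊂ ℝᴺ be a convex body with centroid q, and let c be a nonconstant affine function.

2.i) vol( Q ∩ {c < c(q)} ) ≥ (vol Q)/e [Gr60].

2.ii) If c ≥ 0 on Q, then c ≤ (N + 1)c(q) on Q (Minkowski and Radon, see [Sc14]).

2.iii) vol(Q − Q) ≤ 4ᴺ vol Q [RS57].

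Call c *tame* for Q if max_Q c − min_Q c ≤ 6Nc(q). A tame cut has c(q) > 0, and nonnegative combinations preserve tameness. By 2.ii, the cuts of R are tame for Q(R).

**Lemma 2.2:** *if c is not tame, then vol( Q ∩ {c ≥ 0} ) ≤ (4/5) vol Q.*

**Proof:** if c(q) ≤ 0, use 2.i. Otherwise let W be the width of Q in the direction of the gradient of c. The two cones joining a section {c = const} to a maximizer and a minimizer of c lie in Q. Hence each section has area at most N(vol Q)/W. The slab {0 ≤ c ≤ c(q)} is thinner than W/(6N), so it holds at most 1/6 of the volume. By 2.i, {c < 0} holds at least 1/e − 1/6 > 1/5 of it. ♦

**Lemma 2.3:** *R has a subset R′ ∋ a with at most N² + N + 1 elements such that vol Q(R′) ≤ Nᴺ vol Q(R).*

**Proof:** take a simplex Σ of maximal volume in Q(R). By maximality, the N + 1 barycentric coordinates of any point of Q(R) are at most 1. These inequalities define a simplex of volume Nᴺ vol Σ.

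Fix one of them. The set U, the half-spaces {c ≥ 0} for c ∈ R, and the open half-space where the inequality fails have no common point. By Helly's theorem, some N + 1 or fewer of these sets have none. The open half-space is among them, since Q(R) ≠ ∅. So at most N cuts imply the inequality on U. Collect these cuts for all the inequalities, and add a. ♦

To *compress* R is to replace it by R′. Since 2^{N²} ≥ 2Nᴺ, reducing the volume by a factor 2^{N²} and then compressing still halves it.

We now lower the cuts. Let q be the centroid of Q(R), and let β ⊇ R be a finite set of tame cuts. Put

P = { c ∈ [β] : c(q) ≤ S }, ℓ̂_c = ℓ_c − λ(1 − c(q)/S), M = max_{c∈P} ℓ̂_c.

For c ∈ P we have ℓ_c − λ ≤ ℓ̂_c ≤ ℓ_c, and a ∈ P by (4). The weights that define P form a polytope, given by nonnegativity, one equation and one inequality. Each vertex has at most two nonzero weights and is determined by its support. Since ℓ̂_c is affine in c, M is a model with at most |β|² pieces.

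The next Lemma shows that lowering creates a margin with respect to *all* the cuts, however steep, including the vertical ones.

**Lemma 2.4:** *suppose that M(x) = ℓ̂_c(x) for some c ∈ P with c(q) < S. Then π = (x, M(x) + λ) satisfies c′(π) ≥ δc′(q) for every c′ ∈ β.*

**Proof:** the map Λ(c′) = c′(π) − δc′(q) is linear in c′. On P it equals M(x) − ℓ̂_{c′}(x), so it is nonnegative there and vanishes at c. Let c′ ∈ β have coefficient α. For small s > 0 the cut c + s(c′ − αc) belongs to P, hence sΛ(c′) ≥ 0. ♦

## 3. Convergence

We first treat arbitrary changes of the stabilizing term. Let T = ⌈6(8/δ)ᴺ⌉, and note that δ = (1 − m)/(40ρ²) does not depend on the phase.

```
at the start of a phase:  R = {a};
model:                    ψ = M, built with β = R;
after an open NS:         add b to R;
                          after every N²T additions, compress R.
```
*Figure 2: Strategy A*

**Theorem 3.1:** *with Strategy A every phase is finite, and η ≤ 3ρε throughout it. The number of cuts, stored or in the model, is at most (Cρ²/(1 − m))^{2N} for an absolute constant C.*

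**Proof:** since ψ ≥ ℓ_a − λ, (2) gives η ≤ 2ρε + λ ≤ 3ρε. By Lemma 2.1 there is c ∈ P with ℓ̂_c(d) = M(d) and η_E(ℓ̂_c) = η. Then η_D(ℓ_c) ≤ η, so c(q) ≤ 4ρ²ε < S by (4).

Thus Lemma 2.4 applies to π = (d, ψ(d) + λ). Moreover π ∈ U, because ψ(d) + D̄(d) ≤ −η ≤ 0. Hence π ∈ Q = Q(R). Consider the body

Y = π + δ(Q − q),

whose centroid is π. Every c′ ∈ R is nonnegative on Y, because c′(π) − δc′(q) ≥ 0 and c′ ≥ 0 on Q. At an open NS, b(π) ≤ 0 by (3). By 2.i, the set Y ∩ {b < 0} has volume at least δᴺ(vol Q)/e.

Take T consecutive open NS with no compression between them, leading from Q₀ to Q_T. The T sets Y ∩ {b < 0} are pairwise disjoint, since each b is nonnegative on the later bodies Y. They lie in Q₀ + δ(Q₀ − Q₀), which is contained in a translate of 2(Q₀ − Q₀). By 2.iii,

Tδᴺ(vol Q_T)/e ≤ 8ᴺ vol Q₀,

so vol Q_T ≤ (vol Q₀)/2. Each cycle of N²T additions and one compression therefore halves the volume, and only finitely many cycles are possible.

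Finally, |R| ≤ N²T + N² + N + 1, and ψ has at most |R|² pieces. ♦

For a polynomial bound we must control where the trial point falls. To this end we add some curvature to M, using valid cuts only, and we give the master problem a few tangent planes for each member of a net. Put

K = 14NS, γ = λ/(4K), τ = λ/(128nK), ξ = λτ²/(2n), ω = ξ/(4ρε).

The numbers γ, τ and ω do not depend on ε, and they are smaller than 1/100. Furthermore,

(5) 1/ω = O( n⁵ρ⁵/(1 − m)³ ).

Fix an ω-net E₁, …, E_J. Let Q = Q(R), and let X be its projection on the x-space. A cut is *mild* if it is proper and tame and c(q) ≤ S. All the cuts of P are mild. A mild cut has |c| ≤ 7NS on Q, and a is mild. Hence

(6) |ℓ_c − ℓ_a| ≤ K on X, for every mild c.

Besides R and β, the strategy stores n mild cuts a₁, …, a_n. We write u_i = ℓ_{a_i} − ℓ_a; the nonzero slopes of the u_i will always be linearly independent. For c ∈ P and θ ∈ [0,1]ⁿ define

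h_θ = ℓ_a + (1/n) Σ_i [ θ_i u_i − 2K(θ_i − ½)² ], L_{c,θ} = (1 − γ)ℓ̂_c + γh_θ.

These are lowered convex combinations of minorants of f, hence minorants. Let

H = max_θ h_θ, Ψ = max_{c,θ} L_{c,θ} = (1 − γ)M + γH, η_j = η_{E_j}(Ψ).

Take a minimizer x_j of Ψ + E_j. Lemma 2.1 gives c_j ∈ P and θʲ such that L_j = L_{c_j,θʲ} satisfies

η_{E_j}(L_j) = η_j, L_j(x_j) = Ψ(x_j).

In particular c_j attains M(x_j), and θʲ attains H(x_j).

**Lemma 3.2:** *for each j we have η_j ≤ 3ρε, c_j(q) ≤ S/2, and θʲ_i = ½ + u_i(x_j)/(4K) ∈ [¼, ¾] for all i.*

**Proof:** since H ≥ h₀ = ℓ_a − K/2, we have Ψ ≥ ℓ_a − 2λ. So η_j ≤ 2ρε + 2λ ≤ 3ρε.

By (2) and (4), the cut r − L_j(x) is at most 4ρ²ε at q. It is at least (1 − γ)c_j(q) there, because a and the a_i are nonnegative at q. Hence c_j(q) ≤ 5ρ²ε = S/2.

By Lemma 2.4, π = (x_j, M(x_j) + λ) satisfies all the cuts of R. We have (Ψ + D̄)(x_j) ≤ 0, while H + D̄ ≥ −2ρε − K/2 ≥ −K everywhere. Therefore

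(1 − γ)(M + D̄)(x_j) ≤ γK = λ/4,

which gives π ∈ U. So x_j ∈ X, and |u_i(x_j)| ≤ K by (6). Maximizing h_θ(x_j) in each θ_i gives the formula. ♦

Let **1**_i be the i-th unit vector. By Lemma 3.2 we can define

ψ_j = max { L_{c_j,θ} : θ = θʲ ± τ**1**_i, i = 1, …, n }, ψ = max_j ψ_j.

The model ψ has at most 2nJ pieces, and ψ ≤ Ψ. Introduce the seminorm ‖x − x′‖_u = max_i |u_i(x) − u_i(x′)|. Expanding the squares with the formula for θʲ gives

ψ_j(x) = L_j(x) + (γτ/n)( ‖x − x_j‖_u − 2Kτ ).

Since 2γKτ²/n = ξ, it follows that

(7) ψ_j ≥ L_j − ξ everywhere, and ψ_j(x) ≥ L_j(x) + ξ if ‖x − x_j‖_u ≥ 4Kτ.

**Lemma 3.3:** *let ψ be used with the term E, and let j correspond to E as in Definition 1.2. Then η ≤ 4ρε and ‖d − x_j‖_u < 4Kτ. If the iteration is an open NS and b is tame, there is a mild b′ ∈ [{c_j, b}] with*

(8) ℓ̂_{b′}(d) ≥ ℓ̂_{c_j}(d) + λ/2.

**Proof:** we have η_E(L_j) ≤ (1 + ω)η_j < η_j + ξ. By (7), η ≤ η_j + 2ξ ≤ 4ρε. Since ψ ≤ Ψ and E ≤ E_j,

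ψ(d) + E(d) ≤ −η_j < −η_E(L_j) + ξ ≤ L_j(d) + E(d) + ξ.

So ψ_j(d) < L_j(d) + ξ, and (7) gives ‖d − x_j‖_u < 4Kτ.

It follows that |u_i(d)| ≤ 2K, and hence h_{θʲ}(d) ≥ ℓ_a(d) − 2K. On the other hand,

L_j(d) ≤ ψ(d) + ξ ≤ −E(d) + ξ ≤ ℓ_a(d) + 2ρε + ξ ≤ ℓ_a(d) + K.

Therefore (1 − γ)(ℓ̂_{c_j} − L_j)(d) = γ(L_j − h_{θʲ})(d) ≤ 3λ/4. Together with L_j ≤ ψ + ξ, this gives ℓ̂_{c_j}(d) ≤ ψ(d) + λ, and so ℓ_{c_j}(d) ≤ ψ(d) + 2λ. If b is proper, (3) now yields

(9) ℓ_b(d) ≥ ℓ_{c_j}(d) + 2λ.

If b is proper and b(q) ≤ S, take b′ = b. Then (8) follows from (9).

Otherwise take b′ = c_j + s(b − αc_j), where α is the coefficient of b and s > 0 is chosen so that b′(q) = S. Note that s < 1 if α = 1, so b′ is mild. We have ℓ_{b′}(d) ≥ ℓ_{c_j}(d): by (9) if α = 1, and because b vanishes at x = d if α = 0. Now b′ is not lowered at all, whereas c_j is lowered by at least λ/2, by Lemma 3.2. This proves (8). ♦

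A proper cut c is *spanned* if the slope of ℓ_c − ℓ_a is a combination of the slopes of the u_i with coefficients in [−2, 2]. A cut that is not spanned can be *exchanged* for one of the a_i, as follows.

- If that slope is outside their linear span, c replaces an a_i for which u_i has slope zero.
- Otherwise, expand it in the nonzero slopes. Then c replaces an a_i whose coefficient exceeds 2 in absolute value.

Both operations preserve linear independence.

```
at the start of a phase:  R = β = {a};  a₁ = … = aₙ = a;
model:                    ψ = max ψⱼ;
after an open NS:
   if( b is not tame )
   then add b to R;  after every 4N² additions, compress R;
        β = R;  a₁ = … = aₙ = a;
   else find j and b′ as in Lemma 3.3;
        β = R ∪ {c₁, …, c_J, b′};
        if( b′ or cⱼ is not spanned ) then exchange one such cut.
```
*Figure 3: Strategy B*

**Theorem 3.4:** *if 𝒟 has an ω-net of size J, then with Strategy B every phase is finite, and η ≤ 4ρε throughout it. The model has at most 2nJ pieces, and O(n² + J) further cuts are stored.*

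**Proof:** the counts follow from Figure 3, and the bound on η is in Lemma 3.3. Suppose that a phase is infinite.

By Lemma 2.2, and since (4/5)⁴ < ½, each cycle of 4N² additions and one compression halves vol Q(R). So after some iteration all new cuts are tame, and R, Q and q no longer change.

From then on the slopes of the u_i are bounded, by (6) and because X has nonempty interior. At most n exchanges increase their rank. Every other exchange more than doubles the volume, within their span, of the parallelotope generated by the nonzero slopes. So the exchanges also cease.

Consider any later iteration, and let Δ = ℓ̂_{b′} − ℓ̂_{c_j}. Both cuts are spanned, hence |Δ(x) − Δ(d)| ≤ 4n‖x − d‖_u. If ‖x − x_j‖_u ≤ 4Kτ, Lemma 3.3 gives

Δ(x) ≥ λ/2 − 32nKτ = λ/4,

and therefore L_{b′,θʲ}(x) = L_j(x) + (1 − γ)Δ(x) ≥ L_j(x) + ξ. At all other x, ψ_j(x) ≥ L_j(x) + ξ by (7).

The next set P contains b′ and c₁, …, c_J. So the next Ψ is at least L_j + ξ everywhere, and at least L_i for each i. Thus η_j decreases by at least ξ, and no η_i increases. This cannot go on forever, since η₁ + … + η_J ≥ 0. ♦

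**Corollary 3.5:** *let 𝒟 = { D_t : t₋ ≤ t ≤ t₊ } satisfy P1–P4 and P8, and let ρ = t₊/t₋. Then Theorem 3.4 holds for every t-strategy, with*

O( n² + n⁶ρ⁵ ln ρ / (1 − m)³ )

*cuts in all. The implied constant is absolute.*

**Proof:** combine (1) and (5). ♦

To pass to the whole algorithm we recall two assumptions from [Fr98].

**P6)** D is differentiable at 0.

The function φ is *f-regular* if, for any two nonempty level sets, the distance from the smaller one is bounded on the larger one.

**Theorem 3.6:** *let φ be closed and convex with int Dom φ ≠ ∅, and let P1–P3 and Assumption 1.1 hold. Use Strategy A, or Strategy B if 𝒟 has a finite ω-net. Then, however the terms E ∈ 𝒟 are chosen:*

*(a) along an infinite sequence of consecutive NS, η → 0, and 0 minimizes f + E for every E ∈ 𝒟;*

*(b) if tol > 0, either the algorithm stops or φ(ȳ) → −∞;*

*(c) if tol = 0, P6 holds and the SS are finitely many, the last current point is optimal;*

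*(d) if tol = 0, P6 holds and φ is f-regular, then φ(ȳ) → inf φ.*

**Proof:** (a) The phases are finite and all end with an NS, so their scales tend to 0. Now use η ≤ 4ρε and η_E(f) ≤ η_E(ℓ_a) ≤ 2ρε.

(b) If the algorithm does not stop, there are infinitely many SS by (a). Each decreases φ by at least m·tol.

(c) By (a), or by the stopping test, f + D ≥ 0. For x ∈ Dom f and s ↓ 0, we get sf(x) ≥ f(sx) ≥ −D(sx) = o(s). So f(x) ≥ 0.

(d) By (c) we may assume that there are infinitely many SS, indexed by k, with gaps η⁽ᵏ⁾. Suppose that φ(ȳ_k) ≥ φ(y) + κ for all k, with y ∈ Dom φ and κ > 0. Then η⁽ᵏ⁾ ≤ v_k → 0. By f-regularity there are a constant B and vectors x_k with ‖x_k‖ ≤ B and φ(ȳ_k + x_k) ≤ φ(y). For 0 < s < 1,

−η⁽ᵏ⁾ ≤ φ(ȳ_k + sx_k) − φ(ȳ_k) + D(sx_k) ≤ −sκ + sup{ D(x) : ‖x‖ ≤ sB }.

By P6 the right-hand side is negative for some small s, independent of k. This is a contradiction. ♦

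## 4. Lower bounds on the size of the Bundle

The following bounds hold for *every* β-strategy, even one that knows φ and may use any of its affine minorants. As in Figure 1, the stabilizing term is chosen after the model.

**Theorem 4.1:** *let n ≥ 2 and 0 < s ≤ 1. There are a family 𝒟 of quadratic forms satisfying Assumption 1.1 with ρ = (1 + s)⁴, and a finite, convex, f-regular φ that has minimizers, with the following property. At the nonoptimal point ȳ = 0, for every model with fewer than exp((n − 1)s⁴/72) pieces, some E ∈ 𝒟 gives η ≥ ¼ and fails the descent test, whatever m is.*

**Proof:** write d = (x, y) ∈ ℝⁿ⁻¹ × ℝ. For unit vectors w ∈ ℝⁿ⁻¹, let

φ(x, y) = max{ 2‖x‖/s − y, −1 }, E_w(x, y) = ½( y² + ‖x − syw‖² ).

The nonempty level sets of φ are translates of one cone, so φ is f-regular. The map (x, y) ↦ (x − syw, y) and its inverse have norm at most 1 + s. Hence Assumption 1.1 holds with D = ½(1 + s)²‖·‖². Evaluating φ + E_w at (0, ½) shows that η ≥ ¼ for every model and every w.

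Since φ ≤ 0 on the cone {2‖x‖ ≤ sy}, the slope (z, −θ) of any minorant satisfies ‖z‖ ≤ 2θ/s. Choose w with independent random coordinates ±(n − 1)^{−1/2}. By Hoeffding's inequality, for each piece of the model,

Prob( wz > sθ/3 ) ≤ exp( −(n − 1)s⁴/72 ).

So some w satisfies wz ≤ sθ/3 for all the pieces, and hence for all their convex combinations.

For E = E_w, let (z, −θ) be the slope of the aggregate. The optimality conditions of the master problem read x = syw − z and y = θ − s·wz. Consequently

φ(d) ≥ 2wx/s − y = θ − (s + 2/s)wz ≥ θ − (s² + 2)θ/3 ≥ 0 > −mv. ♦

Thus, for fixed ρ > 1 and m, the worst-case number of cuts needed under Assumption 1.1 is 2^{Θ(n)}. When only t changes, its range must still enter the bound.

**Observation 4.2:** *let n = 1, and let D_t be the indicator function of [−t, t], for 1 ≤ t ≤ ρ. There is a finite convex φ such that, at the nonoptimal point 0, every model with fewer than ln ρ / (4 ln(4/m)) pieces fails the descent test for some t.*

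**Proof:** let φ(d) = −d for d ≤ 1, and φ(d) = 1 − 2√d for d ≥ 1. Each affine minorant has slope −1/√s for some s ≥ 1, and lies below the tangent 1 − √s − d/√s. The model is decreasing, so the trial point is d = t. For the piece active there,

v ≥ √s + t/√s − 1 ≥ ½(√s + t/√s).

An SS requires mv ≤ 2√t, and hence |ln(s/t)| ≤ 2 ln(4/m). Each piece therefore serves only values of ln t in an interval of length 4 ln(4/m). These intervals cannot cover [0, ln ρ]. ♦

## 5. Extensions and special cases

Theorem 3.6 covers the minimization of a finite convex function over any closed convex set Y with nonempty interior, known only through separating hyperplanes and one feasible starting point. All current points are feasible, and under P6 (with tol = 0) each nonoptimal one is left after finitely many iterations. Constraints are aggregated together with the other cuts. This overcomes the two difficulties with constraints noted in [Fr98 - §5]. Functions with unbounded slopes near the boundary of their domain, such as 1/y and −√y, are covered as well.

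The range of t need not be known in advance. Assume P1–P4, P8 and t ≥ t₋ > 0, and fix ρ > 1. Whenever t leaves the interval in use, start a new phase with the interval [t/√ρ, t√ρ]. This happens finitely often in any infinite sequence of NS with limsup t < √ρ · liminf t. If all such sequences have this property, the proof of Theorem 3.6 applies, with the last interval in (a) and with D_{t₋} in place of D in (c) and (d).

The rule of [Fr98], that t is eventually constant in each sequence of NS, is handled by the same device with ρ = 1. In that case P8 is not needed and J = 1. The master problem then has 2n cuts, and O(n²) cuts are stored.

Finally, Strategy A applies to variable metrics E(d) = ½dWd under the sole condition that the eigenvalues of W lie in a fixed interval [w₋, w₊] with w₋ > 0. Here D = ½w₊‖·‖² and ρ = w₊/w₋. By Theorem 4.1, eigenvalue bounds alone cannot guarantee convergence of the algorithm of Figure 1 with a Bundle of subexponential size. A limited-memory method of this form must therefore restrict the updates of the metric during NS in some further way.

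## 6. Conclusions

For strongly coercive stabilizing terms that satisfy Assumption 1.1, generalized Bundle methods need neither a finite objective, nor a term that settles down, nor a growing Bundle. A free parameter t costs polynomially many cuts under P4 and P8, whereas a free shape costs exponentially many in the worst case.

We have not treated terms that fail P3, such as the L₁ penalty, nor finite convergence on polyhedral functions. The true dependence on t₊/t₋, between the logarithm of Observation 4.2 and the polynomial of Corollary 3.5, remains open. So does the existence of a cheap strategy with the same guarantees.
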